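# The Worst-Case Lag of GMRES for Perturbed Nonnormal Matrices, with Application to Approximate Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** If GMRES solves every system with the matrix $\mathbf A$ exactly in $k$ steps, how many steps can it need for $\mathbf A+\mathbf E$? We bound this number using only $k$, $\|\mathbf A\|$, a bound $1/\delta$ on the resolvent of $\mathbf A$ along one path from the origin to infinity, and a bound $\varepsilon\le\delta/4$ on $\|\mathbf E\|$. When $k/\log(\delta/\varepsilon)$ is large compared with $\log(k\|\mathbf A\|/\delta)$, at most $\exp\big((\pi^2/2+o(1))\,k/\log(\delta/3\varepsilon)\big)$ steps halve the residual. Nonnormal examples show that $\pi^2/2$ cannot be reduced. For sectorial matrices we need only assume that a residual polynomial of degree $k$ has norm at most $1/2$ at $\mathbf A$. The bound then becomes a stretched exponential, whose exponent is asymptotically sharp in an explicit range of parameters. We apply this bound to approximate deflation of matrices with positive semidefinite Hermitian part.

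**Key words.** GMRES, perturbation theory, pseudospectra, Green's function, deflation preconditioning

**AMS subject classifications.** 65F10, 65F08, 47A10, 30C85

## 1. Introduction

Preconditioners are often justified by showing that GMRES [19] converges quickly for an idealized matrix $\mathbf A$, while the computation is carried out with a nearby matrix $\mathbf A+\mathbf E$. Such an argument presumes that fast convergence survives the perturbation. Sifuentes, Embree, and Morgan [20] used resolvent integrals to bound the resulting lag. Their estimates require the size of a polynomial on a pseudospectrum of $\mathbf A$. The GMRES polynomial of degree $k$ can be enormous there, roughly the $k$th power of the condition number, and finding a better polynomial requires knowing the pseudospectrum.

What does the iteration count for $\mathbf A$ imply about the count for $\mathbf A+\mathbf E$? Suppose that $\|(z\mathbf I-\mathbf A)^{-1}\|\le1/\delta$ along some path from $0$ to $\infty$, and that $\|\mathbf A\|\le\kappa\delta$ with $\kappa\ge8$. Without such a path for some $\delta>\varepsilon\ge\|\mathbf E\|$, no bound independent of the dimension is possible (Lemma 2.2). Our main results bound the residual $\boldsymbol\rho_m$ of the perturbed problem by

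$$\frac{\|\boldsymbol\rho_m\|}{\|\mathbf b\|}\le\frac{3\|\mathbf A\|}{\varepsilon}\,e^{-m/N},\qquad m\ge0.\tag{1.1}$$

If the minimal polynomial of $\mathbf A$ has degree at most $k$ and $\varepsilon\le\delta/4$, then Theorem 2.4 gives (1.1) with

$$\log N=\frac{\pi^2}{2}C+\pi\sqrt{\frac{C(\log\kappa+5)}8}+2,\qquad C:=\frac{k}{\log(\delta/3\varepsilon)}.\tag{1.2}$$

Nothing further is assumed about eigenvectors, Jordan structure, or the shape of the path. The leading term is attained when $\kappa=36k^4$ and $\log k\ll\log(\delta/\varepsilon)\ll k/\log k$ (Theorem 3.1). For this $\kappa$, a perturbation with $\varepsilon/\delta=e^{-\sqrt k}$ can turn $k$ steps into $\exp((\pi^2/2+o(1))\sqrt k)$ steps, and no more.

Sectorial matrices, which include those whose numerical range lies in a half-plane through the origin, are more robust. For them we assume only that $\varepsilon\le\delta/2$ and that $\|p(\mathbf A)\|\le1/2$ for some $p$ of degree at most $k$ with $p(0)=1$. Define

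$$H:=\sqrt{k\log\Big(1+\frac{\log\kappa}{D}\Big)},\qquad Q:=\frac kD+\log(k\log\kappa),\qquad D:=\max\Big\{\log\frac\delta\varepsilon,\sqrt k\Big\}.\tag{1.3}$$

Theorem 2.5 gives (1.1) with $\log N\le(1+\eta)H+cQ$, where $c$ depends only on $\eta>0$ and the sectoriality constant. In particular,

$$N\le(k\log\kappa)^c\exp\big(c\sqrt{k\log\log\kappa}\big).$$

The exponent $H$ is asymptotically sharp whenever $H/Q\to\infty$ (Theorem 3.2).

Earlier bounds use different information. Those based on the numerical range [3] or on an eigenvalue-free sector [7] give iteration counts that grow like a power of $\kappa$, however small $k$ is. Cluster bounds [5] require the eigenvalue locations. Blechta [4] treats compact perturbations, Carr, de Sturler, and Embree [6] specialize [20] to low-rank modifications of the identity, and Güttel and Nyman [14] extend Elman's bound to variable preconditioners.

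Closest to our question is the work of Musco, Musco, and Sidford [15] on Greenbaum's model of finite precision conjugate gradients [12]. They find $O(\log^2\kappa)$ positive eigenvalues for which a residual polynomial must have degree $\Omega(\kappa^{1/5})$ to be small on tiny surrounding intervals. That is a lower bound for Hermitian matrices. Our upper bounds must handle nonnormal matrices, whose pseudospectra can be large and intricately shaped. We control these sets through the Dirichlet energy of a function that vanishes on them and equals one on the path.

Throughout, $\|\cdot\|$ is the 2-norm, $s_{\min}$ is the smallest singular value, and $\mathcal P_k$ is the set of polynomials of degree at most $k\ge1$. GMRES is run in exact arithmetic from a zero initial guess. See [17] for the potential theory we use and [21] for pseudospectra.

## 2. Bounds on the lag

Let $\gamma$ be a simple path from $0$ to $\infty$. We assume in this section that

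$$\|(z\mathbf I-\mathbf A)^{-1}\|\le\frac1\delta\ \text{ on }\gamma,\qquad\|\mathbf E\|\le\varepsilon,\qquad0<\varepsilon\le\frac\delta2,\qquad\|\mathbf A\|\le\kappa\delta,\qquad\kappa\ge8.\tag{2.1}$$

Write $L:=\log\kappa$ and $B:=\log(\delta/\varepsilon)$, and let $\boldsymbol\rho_m$ be the $m$th GMRES residual for $(\mathbf A+\mathbf E)\mathbf x=\mathbf b$. The closed pseudospectrum

$$K:=\{z:s_{\min}(z\mathbf I-\mathbf A)\le3\varepsilon/2\}$$

misses $\gamma$ and lies in the annulus $\delta/4\le|z|\le2\|\mathbf A\|$.

By the Green's function of a compact set we mean that of the unbounded component of its complement, with pole at infinity, extended by zero. Let $g$ be the Green's function of $K$. Each component of $K$ contains a disk about an eigenvalue, so $g$ is continuous. The path ensures that $g(0)>0$.

### 2.1. Reduction to the Green's function

It is classical that $g(0)$ governs asymptotic convergence [10]; see [7] for nonasymptotic estimates based on Faber polynomials. Our sets may have many components, so we argue by duality.

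**Lemma 2.1.** *Under (2.1), the bound (1.1) holds for every $\mathbf b$ and every $N\ge1/g(0)$.*

*Proof.* Put $\mathbf T=\mathbf A+\mathbf E$ and $f(z)=\boldsymbol\rho_m^*\mathbf T(z\mathbf I-\mathbf T)^{-1}\mathbf b$. Outside $K$ we have $s_{\min}(z\mathbf I-\mathbf T)\ge\varepsilon/2$, so $f$ is analytic there and $|f|\le3\|\mathbf A\|\|\boldsymbol\rho_m\|\|\mathbf b\|/\varepsilon$. Since $\boldsymbol\rho_m$ is orthogonal to $\mathbf T\mathbf b,\dots,\mathbf T^m\mathbf b$, we have $f(z)=O(z^{-m-1})$ at infinity and $f(0)=-\|\boldsymbol\rho_m\|^2$. Apply the maximum principle to $\log|f|+mg$ in the unbounded component of the complement of $K$. ∎

The next lemma is a converse. Note that a direct sum of copies of $\mathbf A$ has the same norm, resolvent norms, and minimal polynomial as $\mathbf A$.

**Lemma 2.2.** *Let $\mathbf A$ be any square matrix, and let $K_0\subset\{z:s_{\min}(z\mathbf I-\mathbf A)\le\varepsilon\}$ be a compact set of positive capacity with Green's function $g_0$. For each $m$, some direct sum of copies of $\mathbf A$ admits a perturbation of norm at most $\varepsilon$ and a right-hand side for which $\|\boldsymbol\rho_m\|\ge e^{-mg_0(0)}\|\mathbf b\|$.*

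*Proof.* Let $p_*$ minimize $\max_{K_0}|p|$ over $p\in\mathcal P_m$ with $p(0)=1$. By the Bernstein–Walsh inequality, this minimum is at least $e^{-mg_0(0)}$. The characterization of best approximations [18] supplies finitely many points $z_j\in K_0$ at which $|p_*|$ is maximal, and weights $w_j>0$ summing to one, such that $p_*$ also minimizes $\sum w_j|p(z_j)|^2$.

Choose unit vectors $\mathbf x_j$ with $\|(z_j\mathbf I-\mathbf A)\mathbf x_j\|\le\varepsilon$, and put $\mathbf E_j=(z_j\mathbf I-\mathbf A)\mathbf x_j\mathbf x_j^*$. Then $(\mathbf A+\mathbf E_j)\mathbf x_j=z_j\mathbf x_j$. Take $\mathbf E=\bigoplus\mathbf E_j$ and $\mathbf b=\bigoplus\sqrt{w_j}\,\mathbf x_j$. ∎

If the closed $\varepsilon$-pseudospectrum contains or encloses the origin, then $g_0(0)=0$ for this set, and GMRES can stagnate for arbitrarily many steps. Otherwise a path exists for some $\delta>\varepsilon$.

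### 2.2. A length–area inequality

We next bound $g(0)$ from below without knowing the shape of $K$. The argument combines the length–area method [1] with the standard energy identity for the logarithm of a positive harmonic function.

Write $z=\delta e^{x+i\theta}$ and $I:=[-3,L+2]$. Gradients, lengths, double integrals, and the $L^2$ norm $\|\cdot\|_2$ refer to the coordinates $(x,\theta)$. A *cutoff* is a continuous function $\omega$ from the Riemann sphere to $[0,1]$ that vanishes on $K$, equals one on $\gamma$, is locally Lipschitz where $0<\omega<1$, and has $\|\nabla\omega\|_2<\infty$. We set $\nabla\omega=0$ where $\omega\in\{0,1\}$.

**Lemma 2.3.** *Let $\omega$ be a cutoff, and let $\ell(x)\ge1$ be Lipschitz and equal to one outside $[0,L]$. Let $F$ be smooth, increasing, and concave on $[0,1]$, with $F(0)=0$ and $F(1)=1$. Put $\psi=\sqrt\ell\,F(\omega)$. Then*

$$\log\frac1{g(0)}\le2+\|\nabla\psi\|_2\left[\Big(\frac1{2\pi}\int_I\frac{dx}\ell\Big)^{1/2}+\frac{\|F(\omega)\nabla\omega\|_2}{2\int_0^1F^2}\right].\tag{2.2}$$

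*Proof.* Assume $g(0)<1$. Replace $\omega$ by $\min\{1,(\omega-t)_+/(1-2t)\}$ for small $t>0$, and then mollify $\omega$ and $\ell$. The right side of (2.2) changes arbitrarily little. We may therefore suppose that both functions are smooth, that $\ell=1$ outside $I$, and that $\omega=0$ near $K$ and $\omega=1$ near $\gamma\cup\{\infty\}$. We may also set $\omega=0$ on the bounded components of the complement of $K$. Then $q:=\psi/g$, extended by zero, is smooth on $\mathbb C$, tends to zero at infinity, and has $q(0)=1/g(0)$.

Where $g>0$, the function $h=\log g$ satisfies $\Delta h=-|\nabla h|^2$. Hence

$$|\nabla\psi-\psi\nabla h|^2=|\nabla\psi|^2-\operatorname{div}(\psi^2\nabla h).$$

The flux of $\psi^2\nabla h$ through $|z|=R$ is $O(1/\log R)$, so

$$\iint_{\psi>0}\psi^2|\nabla\log q|^2=\|\nabla\psi\|_2^2.\tag{2.3}$$

Define $a(w)=\int_0^wF^2\big/\int_0^1F^2$, which satisfies $a(w)\le w\le F(w)$, and put

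$$W=\frac{a(\omega)}{2\pi}\mathbf 1_I(x)+\frac12|\nabla a(\omega)|.$$

For almost every $t\in(0,\log(1/g(0)))$, the number $e^t$ is a regular value of $q$. The outer boundary of the component of $\{q>e^t\}$ containing $0$ is then a smooth Jordan curve $\Gamma$ around the origin. This curve meets $\gamma$, where $\omega=1$. If $w_0=\min_\Gamma\omega$, the second term of $W$ therefore contributes at least $1-a(w_0)$ to $\int_\Gamma W$.

If $\Gamma$ stays in $\{x\in I\}$, the first term contributes at least $a(w_0)$, because $\Gamma$ has length at least $2\pi$. The curve cannot reach $x>L+2$, where $g>1$ and so $q<1$. If it reaches $x<-3$, Harnack's inequality gives $g\le2g(0)$ there, whence $a(w_0)\le F(\omega)=ge^t\le2g(0)e^t$. In every case

$$\int_\Gamma W\ge1-2g(0)e^t.$$

Integrate in $t$, and use the coarea formula, the Cauchy–Schwarz inequality, and (2.3):

$$\log\frac1{g(0)}-2\le\iint_{\psi>0}W|\nabla\log q|\le\|\nabla\psi\|_2\Big(\iint_{\psi>0}\frac{W^2}{\psi^2}\Big)^{1/2}.$$

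The triangle inequality, with $a\le F$ and $\ell\ge1$, gives (2.2). ∎

### 2.3. General matrices

A polynomial that is small at $\mathbf A$ yields a cutoff of small energy. The link is the matrix polynomial $\mathbf P(z)$, of degree less than $\deg p$, defined by

$$p(z)\mathbf I=p(\mathbf A)+(z\mathbf I-\mathbf A)\mathbf P(z).\tag{2.4}$$

The domain $\Omega=\mathbb C\setminus\gamma$ is simply connected. A *Blaschke product on $\Omega$* is a finite Blaschke product composed with a conformal map of $\Omega$ onto the unit disk. Using such products to cancel the poles of a resolvent is a familiar device; see [8, 16].

**Theorem 2.4.** *Assume (2.1) with $\varepsilon\le\delta/4$. Suppose that the minimal polynomial of $\mathbf A$ has degree at most $k$ or, more generally, that some nonzero $p\in\mathcal P_k$ satisfies*

$$\|p(\mathbf A)\|\le(\varepsilon/\delta)|p(z)|\quad\text{for all }z\in\gamma.$$

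*Then (1.1) holds for every $\mathbf b$, with $N$ given by (1.2).*

*Proof.* If $p(\mathbf A)=\mathbf 0$, replace $p$ by the minimal polynomial. In either case $p$ is nonconstant and has no roots on $\gamma$. Let $\Theta$ be a Blaschke product on $\Omega$ with the same zeros as $p$. The functions $p(\mathbf A)\Theta/p$ and $\mathbf P\Theta/p$ are bounded and analytic in $\Omega$. By the maximum principle and (2.4), their norms are at most $\varepsilon/\delta$ and $5/(4\delta)$, respectively.

For $z\in K$, multiply (2.4) by $\Theta/p$ and apply it to a unit vector $\mathbf x$ with $\|(z\mathbf I-\mathbf A)\mathbf x\|\le3\varepsilon/2$. Since $\mathbf P(z)$ commutes with $\mathbf A$,

$$|\Theta(z)|\le\frac\varepsilon\delta+\frac{15\varepsilon}{8\delta}\le\frac{3\varepsilon}\delta.$$

Thus $\omega=\big(1+\log|\Theta|/\log(\delta/3\varepsilon)\big)_+$ vanishes on $K$, and it extends continuously by one to $\gamma\cup\{\infty\}$. As $\Theta$ covers the unit disk at most $k$ times, a change of variables gives

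$$\iint f(\omega)|\nabla\omega|^2\le2\pi C\int_0^1f$$

for every continuous $f\ge0$. In particular, $\omega$ is a cutoff.

Take $\ell=1$ and $F(w)=\sin(\pi w/2)$ in Lemma 2.3. Then

$$\|\nabla\psi\|_2^2\le\frac{\pi^3C}4,\qquad\|F(\omega)\nabla\omega\|_2^2\le\pi C,\qquad\int_0^1F^2=\frac12.$$

The right side of (2.2) is therefore at most the value in (1.2), and Lemma 2.1 applies. ∎

### 2.4. Sectorial matrices

Now let $\gamma=(-\infty,0]$, and suppose that for some $M\ge1$,

$$\|(\mathbf A+t\mathbf I)^{-1}\|\le M/t\quad\text{for all }t>0.\tag{2.5}$$

Any other ray would serve, since GMRES residuals are unchanged by scaling the matrix. If $\mathbf A$ is nonsingular and $\mathbf A+\mathbf A^*$ is positive semidefinite, we can take $M=1$ and $\delta=1/\|\mathbf A^{-1}\|$. After rotation, this includes Hermitian indefinite matrices.

The next theorem assumes only that ideal GMRES [13] gains a factor of two in $k$ steps.

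**Theorem 2.5.** *Assume (2.1) and (2.5) with $\gamma=(-\infty,0]$. Suppose that $\|p(\mathbf A)\|\le1/2$ for some $p\in\mathcal P_k$ with $p(0)=1$. For each $\eta\in(0,1)$ there is a constant $c$, depending only on $M$ and $\eta$, such that (1.1) holds for every $\mathbf b$ with*

$$\log N=\min\{(1+\eta)H+cQ,\ cL\},\tag{2.6}$$

*where $H$ and $Q$ are defined in (1.3).*

*Proof.* The constant $c$ may change from line to line. Since $s_{\min}(z\mathbf I-\mathbf A)$ is 1-Lipschitz in $z$ and is at least $\max\{\delta,|z|/M\}$ on $\gamma$, the set $K$ lies in the rectangle

$$S=\{-2\le x\le L+1,\ |\theta|\le\pi-1/(4M)\}.$$

Hence $\chi=\min\{1,4M\operatorname{dist}(\cdot,S)\}$ is a cutoff. Lemma 2.3 with $\ell=1$ and $F(w)=w$ gives $\log(1/g(0))\le cL$.

Put $x_0=D-B+\log(15M)$. Because $0\le D-B\le k/D$, we have $0<x_0\le cQ$. If $x_0\ge L-1$, the bound just proved suffices, so assume $x_0<L-1$. We treat separately the parts of $K$ where $p$ is large and where it is small.

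*Step 1: the part where $|p|\ge3/4$.* Let $\Phi=\frac12\log(1+|p|^2)$. The positive measure $\Delta\Phi$ has smooth density on the sphere and mass at most $2\pi k$. Let $G\ge0$ be its Green potential in $\Omega$. Thus $\Phi+G$ is harmonic in $\Omega$, while $G$ is continuous on the sphere, vanishes on $\gamma$, and has finite Dirichlet integral.

The function $\log\|z\mathbf P(z)\|-\Phi-G$ is subharmonic and bounded above in $\Omega$. On $\gamma$ it is at most $\log(2M)$, by (2.4) and (2.5). The maximum principle gives $\|z\mathbf P(z)\|\le2Me^{\Phi+G}$. If $z\in K$ and $|p(z)|\ge3/4$, then (2.4) also gives

$$e^{\Phi(z)}/5\le|p(z)|-1/2\le(3\varepsilon/2)\|\mathbf P(z)\|.$$

At such points, therefore,

$$G\ge x+B-\log(15M).\tag{2.7}$$

Set $d(x)=D+(x-x_0)_+$, $\varphi=\min\{1,G/d\}$, and $\omega_1=1-\varphi$. By (2.7), $\omega_1$ vanishes at the points of $K$ with $x\ge x_0$ and $|p|\ge3/4$. The function $\varphi$ belongs to $H_0^1$ of the strip $|\theta|<\pi$. Testing $-\Delta G=\Delta\Phi$ against it yields

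$$2\pi k\ge\iint\nabla G\cdot\nabla\varphi=\iint d\,|\nabla\varphi|^2+\iint_{x>x_0}\varphi\varphi_x.$$

The last integral equals $-\frac12\int\varphi(x_0,\theta)^2d\theta\ge-\pi$. Hence

$$\iint d\,|\nabla\omega_1|^2\le2\pi k+\pi.\tag{2.8}$$

*Step 2: the rest of $K$.* Let $\Psi=\log_+(4|p|/3)$, let $\mu(x)$ be its mean over $\theta$, and put $u=\Psi/\mu$. Since $\Psi$ is subharmonic and $p(0)=1$, the function $\mu$ is convex, with $\mu\ge\log(4/3)$ and $0\le\mu'\le k$. In particular,

$$\mu(L)/\mu(x_0)\le1+4kL.\tag{2.9}$$

On $[x_0,L]$ define

$$J(x)=\int_x^L\mu^{-2},\qquad\lambda(x)=\min\{x-x_0,\ \mu(x)^2J(x)\},$$

and let $\lambda=0$ elsewhere. Convexity gives $\mu'J\le\int_x^L\mu'\mu^{-2}\le1/\mu$. It follows that $|\lambda'|\le1$ and $\lambda\mu'/\mu\le1$. Moreover,

$$\int_{x_0}^{L-1}\frac{dx}{\mu^2J}=\log\frac{J(x_0)}{J(L-1)}\le\log\frac{L\mu(L)^2}{\mu(x_0)^2}.$$

Together with (2.9), this shows that

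$$\int_I\frac{dx}{1+\lambda}\le cQ.\tag{2.10}$$

Put $\tau=\lambda/(1+\lambda)$ and $v=\lambda\tau/\mu$, so that $\mu'v\le\tau$ and $\mu|v'|\le3\tau$. Subharmonicity gives $\iint\nabla\Psi\cdot\nabla(v\min\{u,1\})\le0$. With all integrals restricted to $x_0\le x\le L$, this reads

$$\iint_{u<1}\Big[\lambda\tau|\nabla u|^2+\big(\mu'vu-\mu v'(1-u)\big)u_x-\mu'v'u(1-u)\Big]\le-2\pi\int\mu'v'\,dx.$$

In modulus, the middle term is at most

$$3\tau|u_x|\le\frac{\lambda\tau}2|\nabla u|^2+\frac9{2(1+\lambda)}.$$

Also $|\mu'v'|\le3\mu'/\mu$. By (2.9) and (2.10),

$$\iint_{u<1}\lambda\tau|\nabla u|^2\le cQ.\tag{2.11}$$

Now define

$$\omega_2=\max\big\{\chi,\ \min\{1,2u,(\lambda-1)_+\}\big\}.$$

This function equals one on $\gamma$ and for $x\notin I$. It vanishes at the points of $K$ with $x\le x_0$ or $|p|\le3/4$. Let $X$ be the set of $x\in I$ for which $\lambda<2$ or $\min_\theta u<1/2$. Since $\omega_2=1$ for $x\notin X$, almost everywhere

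$$|\nabla\omega_2|^2\le c\,\mathbf 1_X+4|\nabla u|^2\mathbf 1_{\{u<1,\ \lambda>1\}}.$$

The mean of $u$ on each circle is one, so $\min_\theta u<1/2$ implies $\int_{u<1}u_\theta^2\,d\theta\ge1/(8\pi)$. We also have $1+\lambda\le9/(1+\lambda)$ when $\lambda<2$, and $1+\lambda\le4\lambda\tau$ when $\lambda\ge1$. Thus (2.10) and (2.11) yield

$$\iint(1+\lambda)|\nabla\omega_2|^2\le cQ.\tag{2.12}$$

*Step 3: combining the two parts.* The function $\omega=\min\{\omega_1,\omega_2\}$ is a cutoff. Set

$$\Lambda=\log(1+L/D),\qquad\beta=1+\sqrt{k/\Lambda},\qquad\ell=1+\min\{\lambda,d/\beta\}.$$

Then $\int_{x_0}^Ldx/d\le\Lambda\le cQ$, $\beta\Lambda=H+\Lambda$, and $k/\beta\le H$. From (2.8), (2.10), (2.12), and $d\ge D$, we obtain

$$\int_I\frac{dx}\ell\le H+cQ,\qquad\iint\ell|\nabla\omega|^2\le2\pi H+cQ,\qquad\iint|\nabla\omega|^2+\int\frac{\ell'^2}\ell\,dx\le cQ.$$

Apply Lemma 2.3 with $F(w)=w$. Using $rs\le r^2/(4\pi)+\pi s^2$ and $(r+s)^2\le(1+\eta)r^2+(1+1/\eta)s^2$, we find

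$$\log\frac1{g(0)}\le(1+\eta)\Big(\frac1{4\pi}\iint\ell|\nabla\omega|^2+\frac12\int_I\frac{dx}\ell\Big)+cQ\le(1+\eta)H+cQ.$$

Lemma 2.1 completes the proof. ∎

For nonnormal matrices, ideal GMRES can be slower than GMRES is for any right-hand side. When the Hermitian part is semidefinite, we can instead place the hypothesis on GMRES itself, with a smaller tolerance.

**Theorem 2.6.** *Let $\mathbf A+\mathbf A^*$ be positive semidefinite, and assume (2.1) with $\gamma=(-\infty,0]$. Suppose that GMRES applied to $\mathbf A$ reaches relative residual $\varepsilon/\|\mathbf A\|$ within $k$ steps for every complex right-hand side. Then the conclusion of Theorem 2.5 holds, with $c$ depending only on $\eta$.*

*Proof.* Let $[z,w]$ denote pseudohyperbolic distance in $\Omega$. Choose $z_0,\dots,z_k\in K$ to maximize $\prod_j|z_j|\prod_{i<j}[z_i,z_j]$, and let $\Theta_j$ be a Blaschke product with zeros $z_i$, $i\ne j$. Maximality gives

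$$|z\Theta_j(z)|\le|z_j\Theta_j(z_j)|\quad\text{for }z\in K.\tag{2.13}$$

Choose unit vectors $\mathbf y_j$ with $\|\mathbf y_j^*(z_j\mathbf I-\mathbf A)\|\le3\varepsilon/2$. Some unit vector $\mathbf v$ has $|\mathbf y_j^*\mathbf v|\ge1/(k+1)$ for all $j$. Indeed, a uniformly random unit vector in their span violates each inequality with probability at most $k/(k+1)^2$.

Let $p$ be the step-$k$ GMRES polynomial of least degree for $\mathbf A$ and $\mathbf v$. Its roots are harmonic Ritz values and lie in the closed right half-plane, so $|p|\ge1$ on $\gamma$. For a Blaschke product $\Theta$ with these zeros, the maximum principle gives $|\Theta/p|\le1$ and $\|z\mathbf P(z)\mathbf v\|\,|\Theta/p|\le2$. By (2.4),

$$\frac{|\Theta(z_j)|}{k+1}\le\frac\varepsilon{\|\mathbf A\|}+\frac{3\varepsilon}{|z_j|}\le\frac{5\varepsilon}{|z_j|}.$$

For some $j$ we have $|\Theta_j(z_j)|\le(k+1)|\Theta(z_j)|$. Otherwise Rouché's theorem would allow $\Theta-\sum_j\Theta(z_j)\Theta_j/\Theta_j(z_j)$ at most $k$ zeros, although it vanishes at all $k+1$ points.

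For this $j$, (2.13) shows that $G=-\log|\Theta_j|$ satisfies (2.7) on all of $K$, with $15M$ replaced by $5(k+1)^2$. Make the same replacement in $x_0$, which remains at most $cQ$. Estimate (2.8) still holds, since $-\Delta G$ has mass $2\pi k$ and $\varphi=1$ near the poles. Steps 2 and 3 now apply with the constant polynomial $1$ in place of $p$. ∎

## 3. Extremal examples

Each example below starts from a matrix of order $k$ and passes to a direct sum by Lemma 2.2. Large dimension is unavoidable, because GMRES terminates within $n$ steps on a nonsingular matrix of order $n$.

### 3.1. A nonnormal example

To attain (1.2), we make the pseudospectrum form a long channel around the path. The triangular matrix we use is related to the extremal matrix of Davies and Simon [8].

**Theorem 3.1.** *Let $B=B(k)$ satisfy $B/\log k\to\infty$ and $k/B\to\infty$, and fix $\eta>0$. For all large $k$ there are $\mathbf A$, $\mathbf E$, and $\mathbf b$ satisfying (2.1) with $\gamma=(-\infty,0]$, $\kappa=36k^4$, and $\varepsilon=e^{-B}\delta$, such that the minimal polynomial of $\mathbf A$ has degree $k$ and*

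$$\|\boldsymbol\rho_m\|\ge\|\mathbf b\|/2\quad\text{for all }m\le\exp\big((\pi^2/2-\eta)k/B\big).$$

*Proof.* Fix a small $\nu>0$, and put $h=2\pi(1-\nu)/B$ and $y_j=(j-(k+1)/2)h$ for $1\le j\le k$. Let $\mathbf S$ be upper triangular, with diagonal entries $s_j=1+iy_j$ and all entries above the diagonal equal to $2$. The matrix $\mathbf A_0=\mathbf S^2$ has $k$ distinct eigenvalues, and $\|\mathbf S\|\le3k$ for large $k$.

With $w_j=s_j-s$, the diagonal entries of $(\mathbf S-s\mathbf I)^{-1}$ are $1/w_j$, and the $(j,l)$ entry for $j<l$ is

$$-\frac2{w_jw_l}\prod_{j<r<l}\Big(1-\frac2{w_r}\Big).$$

For imaginary $s$, we have $|w_j|\ge1$ and each factor in the product has modulus one, so $\|(\mathbf S-s\mathbf I)^{-1}\|\le2k$. Factoring $\mathbf A_0+t\mathbf I=(\mathbf S+i\sqrt t\,\mathbf I)(\mathbf S-i\sqrt t\,\mathbf I)$ shows that we can take $\delta=1/(4k^2)$ and $\kappa=36k^4$.

If $\mathbf e$ is the vector of ones, then $\mathbf S+\mathbf S^*=2\mathbf e\mathbf e^*$. The determinant formula for a rank-one update gives

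$$\big|1-2\mathbf e^*(\mathbf S-s\mathbf I)^{-1}\mathbf e\big|=\prod_j\Big|\frac{s+\bar s_j}{s-s_j}\Big|=:e^{G(s)}.$$

Let $s=1+iy$ with $|y|\le Y:=(1-\nu)y_k$. Since $h\to0$ and $y_k\to\infty$, for large $k$ we have

$$G(s)=\frac12\sum_j\log\Big(1+\frac4{(y-y_j)^2}\Big)\ge\frac1h\int_h^{\nu y_k}\log\Big(1+\frac4{t^2}\Big)dt=\frac{2\pi-o(1)}h\ge(1+\nu)B.$$

Consequently, again for large $k$,

$$s_{\min}(\mathbf A_0-s^2\mathbf I)\le\|\mathbf S+s\mathbf I\|\frac{2k}{e^{G(s)}-1}\le\frac{10k^2}{e^{(1+\nu)B}-1}\le\varepsilon.$$

Lemma 2.2 therefore applies to the parabolic arc $K_0=\{(1+iy)^2:|y|\le Y\}$.

On the rectangle $|\operatorname{Re}s|\le1$, $|\operatorname{Im}s|\le Y$, the function $g_0(s^2)$ is subharmonic and vanishes on the vertical sides. It is at most $\log16<3$, because $K_0$ has capacity at least $Y^2/4$ and all its points lie within distance $4Y^2$ of $s^2$. Comparison with the harmonic function $\cos(a\operatorname{Re}s)\cosh(a\operatorname{Im}s)$, where $a=(1-\nu)\pi/2$, gives

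$$g_0(0)\le\frac3{\cos a\,\cosh(aY)}.$$

Since $aY\sim(1-\nu)^3\pi^2k/(2B)$, the result follows for small $\nu$. ∎

If also $B=o(k/\log k)$, this matches Theorem 2.4. The largest number of steps needed to halve the residual, over this class of problems, is then $\exp((\pi^2/2+o(1))k/B)$. This count is superpolynomial in $k$, whereas (2.6) gives a polynomial count for the same $\kappa$ and any fixed $M$.

### 3.2. A Hermitian example

Within the sectorial class, Hermitian matrices already attain the exponent $H$. The proof uses a weighted average of logarithmic potentials over small intervals, an idea taken from [15].

**Theorem 3.2.** *For each $\eta\in(0,1/2)$ there is a constant $c$ with the following property. Given $k$, $\kappa\ge8$, and $0<\varepsilon\le\delta/2$, there are a Hermitian $\mathbf A$ with at most $k$ distinct eigenvalues, all in $[\delta,\kappa\delta]$, a Hermitian $\mathbf E$ with $\|\mathbf E\|\le\varepsilon$, and a vector $\mathbf b\ne\mathbf 0$ such that*

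$$\|\boldsymbol\rho_m\|\ge\|\mathbf b\|/2\quad\text{for all }m\le\exp\big((1-\eta)H-cQ\big).$$

*Proof.* Take $\delta=1$. We may assume $H\ge c_0Q$ for a large constant $c_0=c_0(\eta)$, since otherwise a large $c$ leaves only $m=0$. Put $t=H/k$, so that $kt^2=\log(1+L/D)$. The assumption implies

$$Dt\ge c_0,\qquad t\le2/c_0,\qquad D\le kL.$$

For $0\le j<k$, define

$$D_j=De^{jt^2},\qquad x_j=D_j-D\in[0,L],\qquad I_j=[e^{x_j},e^{x_j}+e^{-D}].$$

We apply Lemma 2.2 to $\operatorname{diag}(e^{x_j})$ and $K_0=\bigcup I_j$. Choosing coordinate vectors in its proof makes $\mathbf E$ Hermitian.

Since $e^{-D}\le Dt^2/c_0$, points $w\in I_i$ and $z\in I_j$ with $i\ne j$ satisfy

$$|\log(z/w)|\ge(1-1/c_0)\,|j-i|\,t^2D_{\min\{i,j\}}.$$

Also $\log|1-e^r|=r_+-f(|r|)$, where $f(r)=-\log(1-e^{-r})$. Let $\nu_j$ be the equilibrium measure of $I_j$, put $y=(1-\eta)t$, and define

$$U(w)=\sum_je^{-jy}\int\log|1-z/w|\,d\nu_j(z).$$

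Each interval has capacity $e^{-D}/4$. For $w\in I_i$ it follows that

$$e^{iy}U(w)\ge-(D_i+2)-2\sum_{l\ge1}e^{ly}f(lDt^2/2)+(1-1/c_0)t^2D_i\sum_{l=1}^{k-1-i}le^{-ly}.\tag{3.1}$$

The function $e^{r/2}f(r)$ is decreasing, with integral $4\log2$ over $(0,\infty)$. As $y\le Dt^2/4$, the middle term of (3.1) has modulus at most $12/(Dt^2)\le12D/c_0^2$. Furthermore,

$$t^2\sum_{l\ge1}le^{-ly}=\frac{t^2}{4\sinh^2(y/2)}\longrightarrow\frac1{(1-\eta)^2}>1\quad\text{as }t\to0.$$

Since $D\ge c_0^2/2$, for large $c_0$ the right side of (3.1) becomes nonnegative when its last sum is extended to infinity. Only the omitted tail remains, and so on $K_0$,

$$U(w)\ge-t^2(D+L)e^{-ky}\sum_{l\ge0}(k+l)e^{-ly}\ge-ck^2L\,e^{-(1-\eta)H}.$$

If $\nu$ is the equilibrium measure of $K_0$, then $g_0(z)=g_0(0)+\int\log|1-z/w|\,d\nu(w)$, and this vanishes on $K_0$. Integration against $\sum e^{-jy}\nu_j$ gives

$$g_0(0)\le g_0(0)\sum_je^{-jy}=-\int U\,d\nu\le ck^2L\,e^{-(1-\eta)H}.$$

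Lemma 2.2 completes the proof. ∎

When $H\ge1$ we have $B\le kL$, so the prefactor in (1.1) adds only $O(Q)$ to the logarithm of the iteration count. For fixed $M$ and $H/Q\to\infty$, the worst-case number of steps needed to halve the residual under the hypotheses of Theorem 2.5 is therefore $\exp((1+o(1))H)$. For instance, if $\varepsilon/\delta=1/\kappa$ and $(\log\log\kappa)^2\ll k\ll\log^2\kappa$, that number is

$$\exp\big((1+o(1))\sqrt{k\log2}\big).$$

## 4. Approximate deflation

We return to the preconditioner of [2, 11] that was analyzed in [20]. Let $\mathbf A$ be nonsingular with $\mathbf A+\mathbf A^*$ positive semidefinite, and put $\alpha=\|\mathbf A\|$. Let $\mathbf Z=[\mathbf X\ \mathbf Y]$ be unitary, with the range of $\mathbf X$ invariant under $\mathbf A$. Write $\mathbf A_2=\mathbf Y^*\mathbf A\mathbf Y$ and $s=s_{\min}(\mathbf A_2)$.

Suppose the orthonormal columns of $\mathbf V_r$ span an approximation to this subspace, of the same dimension and with largest canonical angle $\vartheta$. Assume that $\mathbf H_r=\mathbf V_r^*\mathbf A\mathbf V_r$ is invertible, and define

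$$\mathbf R_r=\mathbf A\mathbf V_r-\mathbf V_r\mathbf H_r,\qquad\mathbf M^{-1}=\mathbf I-\mathbf V_r\mathbf V_r^*+\alpha\mathbf V_r\mathbf H_r^{-1}\mathbf V_r^*.$$

**Corollary 4.1.** *In this setting, suppose that $\|q(\mathbf A_2)\|\le1/4$ for some $q\in\mathcal P_{k-1}$ with $q(0)=1$. Let $\varepsilon>0$ satisfy*

$$\alpha\big(2\vartheta+\|\mathbf R_r\mathbf H_r^{-1}\|\big)\le\varepsilon\le s/4.$$

*Then GMRES applied to $\mathbf A\mathbf M^{-1}$ satisfies $\|\boldsymbol\rho_m\|\le(5\alpha/\varepsilon)e^{-m/N}\|\mathbf b\|$, where $N$ is given by (2.6) with $M=2$, $\delta=s/2$, and $\kappa=8\alpha/s$.*

*Proof.* In the basis $\mathbf Z$, the exactly deflated matrix is

$$\mathbf T_0=\begin{bmatrix}\alpha\mathbf I&\mathbf X^*\mathbf A\mathbf Y\\\mathbf 0&\mathbf A_2\end{bmatrix},\qquad\|\mathbf T_0\|\le\sqrt2\,\alpha.$$

The Hermitian part of $\mathbf A_2$ is positive semidefinite, so block inversion gives $\|(\mathbf T_0+t\mathbf I)^{-1}\|\le2/\max\{s,t\}$ for $t\ge0$. The first block column of $\mathbf I-\mathbf T_0/\alpha$ vanishes, and the second has norm at most $2$. Hence $p(z)=(1-z/\alpha)q(z)$ satisfies $\|p(\mathbf T_0)\|\le1/2$.

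There is a unitary $\mathbf U$ with $\|\mathbf U-\mathbf I\|\le2\sin(\vartheta/2)\le\vartheta$ that carries the range of $\mathbf X$ to that of $\mathbf V_r$ [9]. Put $\mathbf V=\mathbf U\mathbf Z$ and $\mathbf T=\mathbf V^*\mathbf A\mathbf M^{-1}\mathbf V$. The first block column of $\mathbf T-\mathbf T_0$ has norm $\alpha\|\mathbf R_r\mathbf H_r^{-1}\|$. The second equals that of $\mathbf V^*\mathbf A\mathbf V-\mathbf Z^*\mathbf A\mathbf Z$ and has norm at most $2\alpha\vartheta$. Thus $\|\mathbf T-\mathbf T_0\|\le\varepsilon$, and Theorem 2.5 applies. ∎

No pseudospectrum needs to be computed here. The corollary takes the angle $\vartheta$ as given; inferring it from $\mathbf R_r$ still requires a separation estimate, as in [20].

## 5. Conclusions

Termination of GMRES in $k$ steps for every right-hand side, together with a resolvent bound along one path, limits the lag that a perturbation can cause. The bound is exponential in $k/\log(\delta/\varepsilon)$ when that ratio is large, and its constant $\pi^2/2$ is optimal. For sectorial matrices, a factor of two in ideal GMRES suffices and the bound is a stretched exponential. In that class, with $M$ fixed and $H/Q\to\infty$, nonnormality does not affect the leading exponent.

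These are worst-case statements. Their sharpness concerns the logarithm of the iteration count in the ranges of section 3, and a computed pseudospectrum may give a much smaller bound for a particular matrix. We have not determined the exact exponents in the transitional ranges $C\asymp\log\kappa$ and $H\asymp\log\kappa$.

## References

[1] L. V. Ahlfors, *Conformal Invariants*, McGraw-Hill, New York, 1973.

[2] J. Baglama, D. Calvetti, G. H. Golub, and L. Reichel, *Adaptively preconditioned GMRES algorithms*, SIAM J. Sci. Comput., 20 (1998), pp. 243–269.

[3] B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 772–778.

[4] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 436–447.

[5] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

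[6] A. K. Carr, E. de Sturler, and M. Embree, *Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix*, arXiv:2210.12053, 2022.

[7] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[8] E. B. Davies and B. Simon, *Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle*, J. Approx. Theory, 141 (2006), pp. 189–213.

[9] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[10] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[11] J. Erhel, K. Burrage, and B. Pohl, *Restarted GMRES preconditioned by deflation*, J. Comput. Appl. Math., 69 (1996), pp. 303–318.

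[12] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[13] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

[14] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

[15] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2018; arXiv:1708.07788.

[16] O. Nevanlinna, *Meromorphic Functions and Linear Algebra*, AMS, Providence, RI, 2003.

[17] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, UK, 1995.

[18] T. J. Rivlin and H. S. Shapiro, *A unified approach to certain problems of approximation and minimization*, J. Soc. Indust. Appl. Math., 9 (1961), pp. 670–699.

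[19] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[20] J. A. Sifuentes, M. Embree, and R. B. Morgan, *GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1066–1088.

[21] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, Princeton, NJ, 2005.
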